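# Self-Calibrating Networks: Search with Changing Cutsets Can Take $2^{n^{\Omega(1)}}$ Steps under Inverse-Polynomial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopfield's rule can need exponentially many steps, but a little random noise in the weights reduces this to a quasi-polynomial number. We show that noise gives no such protection to local search with changing cycle-cutsets. We construct networks of $n$ units in which every weight and bias receives independent uniform noise of inverse-polynomial size, and on which the search makes $2^{n^{\Omega(1)}}$ moves with high probability. The initial state is arbitrary except for five prescribed bits. The cutsets are arbitrary too, provided that every tree of at most three units is regularly left outside the cutset. The networks measure their own noise, cancel it to exponential precision, and then carry out any prescribed polynomial-space computation. The same construction shows that 3-FLIP for Max-Cut makes $2^{n^{\Omega(1)}}$ moves with constant probability from a uniformly random cut, under both the greedy and the uniformly random pivot rule. For inverse-polynomial noise, this answers a question of Michel and Scott.

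## 1. Introduction

A symmetric network solves an optimization problem by lowering a quadratic energy until it reaches a local minimum (Hopfield, 1982). This may take exponentially many steps (Schäffer & Yannakakis, 1991), but the known examples depend on very precise weights. Smoothed analysis (Spielman & Teng, 2004) asks what remains when each weight receives noise of size $\sigma$. For single flips the exponential behavior disappears. With high probability every execution has quasi-polynomial length (Etscheid & Röglin, 2017), indeed at most $n^{O(\sqrt{\log n})}/\sigma$ (Chen, Guo, Vlatakis-Gkaragkounis, Yannakakis, & Zhang, 2020).

Pinkas and Dechter (1995) proposed a stronger step: freeze a cycle-cutset and optimize the remaining forest exactly. In their Section 5.2 they suggested changing the cutset repeatedly, possibly at random, and left the analysis open. Related methods have since been used for satisfiability, sampling and Ising optimization (Kask & Dechter, 1996; Hamze & de Freitas, 2004; Selby, 2014). One might expect the stronger step to converge at least as reliably as a single flip when weights are imprecise.

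We prove that it does not. On suitable networks with inverse-polynomial noise, search with changing cutsets makes $2^{n^{\Omega(1)}}$ moves under every polynomially fair scheduler. This happens from a constant fraction of all initial states, specified before the noise is drawn. Predicting the final state is PSPACE-hard.

The closest earlier result is by Michel and Scott (2024). They showed that 3-FLIP, which moves up to three vertices across a cut, *has* executions of length $2^{\Omega(\sqrt n)}$ on graphs with random weights. Their execution is steered by an adversary who solves random subset-sum problems (Lueker, 1998) in order to tune the gains of certain moves. They note that the greedy rule avoids it. They ask whether a suitable pivot rule, such as the greedy or the uniformly random one, has an efficient smoothed running time. We show that neither does, even from a random cut. If the initial cut may depend on the weights, no pivot rule does.

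The difficulty is that an exponentially long descent must consist mostly of exponentially small gains. Each such gain is a signed sum of noisy weights that almost cancels. When neither the initial state nor the scheduler supplies these cancellations, the network has to find them itself. The known ways of finding them take very long, and a long computation needs small gains in the first place.

We break this circle by bootstrapping. Up to polynomial factors, a part of the network that is tuned to accuracy $\delta$ can compute for $1/\delta$ steps, while improving the accuracy to $\delta/2$ takes only $\delta^{-1/2}$ steps.

Several ingredients are borrowed. Tuning by subset sums comes from Michel and Scott. Driving a computation in a symmetric network by a counter goes back to Orponen (1996). Three-vertex exchanges between independent sets were used for hardness by Komusiewicz and Morawietz (2022). Our balancing routine is repeated differencing in the style of Karmarkar and Karp (1982) and Blum, Kalai, and Wasserman (2003). Our measurements combine dynamic element matching (van de Plassche, 1976) with reconstruction from noisy subset sums (Dinur & Nissim, 2003; Dwork & Yekhanin, 2008).

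Section 2 defines the model and states the main theorem. Section 3 turns programs into networks. Section 4 presents the algorithm *calibrate*. Section 5 assembles the network and analyzes its executions. Section 6 gives the extensions, and Section 7 summarizes the results and their limits.

## 2. Energy Minimization with Changing Cutsets

A network is a graph on $n$ units, with a weight $w_{i,j}$ on each arc and a bias $\theta_i$ on each unit. Minimizing its energy means maximizing the goodness

$$G(X)=\sum_{\{i,j\}} w_{i,j}X_iX_j+\sum_i\theta_iX_i,\qquad X\in\{0,1\}^n.$$

We identify a state with the set of units that are on. The designer chooses the graph and the *nominal* weights and biases, which may be zero. Each of these coefficients then receives independent noise, uniform in $[-\sigma,\sigma]$. Almost surely no two states have equal goodness, and we assume this throughout.

In a step of *cutset search*, a scheduler names a cycle-cutset. The other units, which induce a forest, take their best values given the values on the cutset. A step that changes the state is a *move*.

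**DEFINITION 2.1** A scheduler is *$F$-fair* if, for every set $U$ of at most three units that induces a tree, and after every history, one of the next $F$ cutsets avoids $U$ with probability at least $1/2$.

The scheduler may know the weights and the state. One $n^3$-fair scheduler grows a maximal induced forest greedily in a fresh random order at each step. Another goes cyclically through the sets $U$ and extends each to a maximal induced forest.

A *3-flip* changes at most three units. The *greedy rule* takes the improving 3-flip of largest gain, and the *random rule* takes a uniformly random improving 3-flip.

We call a move *admissible* if it is an improving 3-flip, or if the flipped units induce a forest and flipping any one of its components alone is improving. Every move of cutset search is admissible, because the gains of the components add up and the step is optimal. The units flipped by an admissible move never contain a 4-cycle.

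A state is *stable* if it cannot be improved within any induced tree of at most three units. None of the above procedures has converged before it reaches a stable state.

**THEOREM 2.1** *There is a constant $c$ such that the following holds for all large $k$. Let $\Phi:\{0,1\}^k\to\{0,1\}^k$ be a circuit with at most $k^2$ gates, and let $1\le F\le 2^k$ be an integer. In time polynomial in $k$ one can construct a network with $k\le n\le k^c$ units, nominal coefficients in $[-1,1]$, a noise level $\sigma\ge 1/(Fk^c)$, five start units and an output unit. With probability at least $1-2^{-k}$ over the noise, it has both of the following properties.*

1. *Begin in any state in which the start units read $1,1,0,0,0$. Apply cutset search with any $F$-fair scheduler, or the greedy rule, or the random rule. With probability at least $1-2^{-k}$ over the choices of the procedure, at least $2^k$ moves precede the first stable state, and from that state on the output unit equals the first bit of the iterate $\Phi^{2^k}(0)$.*
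2. *There is a state from which every sequence of admissible moves to a stable state has length at least $2^k$.*

With $F=k^{3c}$ the noise is inverse-polynomial and both schedulers described above are covered. A uniformly random state meets the condition in part 1 with probability $1/32$.

## 3. Networks That Run Programs

### 3.1 Loops

A *loop* is a cyclic list of $m$ gates that act on Boolean variables, all initially zero. A pass through the list is a *sweep*, and sweeps are numbered from 1.

Gate $j$ has a *target* variable $x_j$ and at most two *control* variables. It writes to $x_j$ a function of the control values $\gamma$. It may also carry an *assertion*: a function of $\gamma$ that equals the value of $x_{j+1}$ whenever gate $j$ is executed. We require that $x_j\ne x_{j+1}$, and that no control of gate $j$ is among $x_{j-1},x_j,x_{j+1}$.

Any circuit can be put in this form with temporary variables and *padding gates*, which write 0 to dummy variables. Gate 1 is always padding. One gate, the *stop gate*, has the single control *halt*. The run ends when it arrives at this gate with $\mathit{halt}=1$.

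Every loop contains a counter with variables $c_i,d_i$ for $0\le i\le\kappa$, where the run has fewer than $2^\kappa$ sweeps. In each sweep, a padding gate asserting $d_0=0$ is followed by $d_0:=1$. Then, for $i=0,\dots,\kappa-1$, the loop copies $y:=c_i$ and $z:=d_i$, with suitable padding, and executes a *block* of four consecutive gates with controls $y,z$:

$$\text{padding};\qquad c_i:=y\oplus z;\qquad d_i:=0;\qquad d_{i+1}:=y\wedge z.$$

The first three assert $c_i=y$, $d_i=z$ and $d_{i+1}=0$, respectively. Thus the old value of a counter variable is asserted before every write to it. A block preserves $\sum_i2^i(c_i+d_i)$, and a sweep increases this sum by one.

### 3.2 The network of a loop

The network has two *sides*, $e=1,2$. Side $e$ has *literal* units $[x=0]_e$ and $[x=1]_e$ for each variable $x$. For each gate $j$ and control values $\gamma$ it has two *head* units, an opening head $O_e(j,\gamma)$ and a closing head $C_e(j,\gamma)$. The stop gate has heads only for $\mathit{halt}=0$. The heads form $4m$ cyclically ordered *layers*:

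$$\dots,\ O_1(j),\ O_2(j),\ C_1(j),\ C_2(j),\ O_1(j+1),\ \dots$$

Each side has one *slot* per variable and one head slot. A literal fills the slot of its variable. A closing head fills the head slot. An opening head of gate $j$ fills both the head slot and the slot of $x_j$, and we say that it *holds* $x_j$.

The arcs, called *conflicts*, join the following pairs:

1. two units that share a slot;
2. opposite literals of one variable, on any sides;
3. heads of different sides whose layers are not consecutive;
4. a head with label $(j,\gamma)$ and a literal that contradicts $\gamma$;
5. a closing head with label $(j,\gamma)$ and a literal that contradicts the value written or asserted by gate $j$ on $\gamma$.

A state is *legal* if it contains no conflict and fills every slot. Its two heads lie in consecutive layers, which define its *position*.

| Position | Heads | Literals of $x_j$ present |
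|---|---|---|
| $(j,1)$ | $C_2(j-1),\ O_1(j)$ | side 2 (old value) |
| $(j,2)$ | $O_1(j),\ O_2(j)$ | none |
| $(j,3)$ | $O_2(j),\ C_1(j)$ | side 1 (new value) |
| $(j,4)$ | $C_1(j),\ C_2(j)$ | both sides (new value) |

We count time in positions. Time 0 is position $(1,4)$ of the first sweep, and the two preceding positions have times $-2$ and $-1$.

A *snapshot at time $\tau$* is a legal state at the corresponding position whose heads and literals agree with the run. One exception is allowed: at position $(j,1)$ the remaining literal of $x_j$ may be wrong if gate $j-1$ asserts nothing. In particular, literals on side 1 are always correct. The snapshot at time 0 is the *start snapshot*.

Until the run ends, each snapshot leads to a next one by a *forward step*. This step exchanges an opening head with a closing head and a literal, in one direction or the other. The three units induce a path.

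### 3.3 Ranks and weights

We assign each unit an integer *rank* $\lambda$. The literals $[c_i=1]_e$ and $[d_i=1]_e$ have rank $2m\cdot2^i$. All other literals have rank zero.

Consider a side whose head belongs to gate $j$ in sweep $t$. Let $Q$ be the sum $\sum_i2^i(c_i+d_i)$ over the literals present on that side. The difference $Q-t$ depends only on the head. It is $-1$ until $d_0:=1$ is closed, it is a function of the layer and of $y,z$ inside a block, and it is zero elsewhere. We set

$$\lambda(O_e(j,\gamma))=2j-1-2m(Q-t),\qquad \lambda(C_e(j,\gamma))=2j-2m(Q-t).$$

The ranks on that side then total $2mt+2j-1$ or $2mt+2j$. Hence the total rank $\lambda(s)$ of a snapshot $s$ is its time plus a constant.

Suppose that the run ends within $T$ sweeps. A counter literal that is on has $2^i\le t$, and $|Q-t|\le t$. So every unit in a snapshot has $|\lambda|\le4mT$. Let $\lambda_T$ equal $\lambda$ on the units satisfying this bound, and zero on the others.

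**LEMMA 3.1** *Let $s$ be a snapshot at time $\tau\ge0$. Let $s'$ be a legal state such that the units on which $s$ and $s'$ differ contain no 4-cycle. Then their positions differ by some $\Delta\in\{-2,\dots,2\}$, and $\lambda_T(s')-\lambda_T(s)=\Delta$. If $\Delta\ge0$, then $s'$ is a snapshot at time $\tau+\Delta$. If $\Delta\ne0$, at least three units differ.*

The proof is in the appendix.

**LEMMA 3.2** *Let the network have at most $N$ units, and let every conflict have weight at most $-3NS$. Suppose that each unit $v$ has bias $S\cdot\mathrm{slots}(v)+\rho(v)$, where*

$$\sum_v|\rho(v)|\le S/4,\qquad |\rho(v)-\varepsilon\lambda_T(v)|\le\frac{\varepsilon}{10N}.\tag{1}$$

*Then every illegal state is worse than every legal state by at least $S/2$. The change in Lemma 3.1 alters the goodness by $\varepsilon\Delta$, up to an error of $\varepsilon/10$.*

*Proof:* A legal state earns $S$ for each slot, up to a total error of $S/4$. An illegal state without conflicts misses a slot. A state with a conflict has goodness at most $2NS+S/4-3NS$. The last claim follows by summing (1) over the flipped units. □

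We call $S$ the *slot weight* and $\varepsilon$ the *step size*. Under these hypotheses, admissible moves follow the run and advance by at most two positions each. No snapshot before the end of the run is stable. For an exponentially long run, however, (1) demands exponential precision.

## 4. The Calibration Algorithm

In this section we describe an ordinary sequential algorithm that operates a piece of noisy hardware. Section 5 puts the algorithm itself inside the network. We postpone scaling the weights to $[-1,1]$, and we let $K=2k$.

### 4.1 Balancing

Put $b_i=\max\{3,\lceil(i+1)/8\rceil\}$ and $g=(2b_K)^8$.

**LEMMA 4.1** *There is a deterministic procedure, balance, that takes $i\le K$ and $a\in\mathbb Z^g$ with $\|a\|_\infty\le2^i$, and returns a nonzero $z\in\{-1,0,1\}^g$ with $z\cdot a=0$. It uses $2^{i/2}\,\mathrm{poly}(k)$ time and $\mathrm{poly}(k)$ space.*

*Proof:* Let $b=b_i$. Split the first $(2b)^8$ entries into groups of $2b$. By exhaustive search, replace each group by a combination with coefficients in $\{-1,0,1\}$, not all zero, of least absolute value.

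If the entries are bounded by $X$, the $4^b$ subset sums of a group lie in an interval of length $2bX$. Two of them therefore differ by at most $2bX/(4^b-1)\le2^{-b}X$. After eight repetitions, one integer of absolute value at most $2^{i-8b}<1$ remains. Its coefficient vector is nonzero, because we always combine vectors with disjoint supports. Each search examines $9^b=O(2^{i/2})$ vectors. □

Fix a polynomial-space machine that can perform two tasks. The first is to return a requested bit of the output of *balance*. The second is to compute the first bit of $\Phi^{2^k}(0)$ by direct iteration, which takes at least $2^k$ steps. For some $q=\mathrm{poly}(k)$, the tasks take at most $q2^{i/2}$ and $q2^k$ steps.

The *engine* is the network of a loop that simulates one step of this machine per sweep, with $\kappa=K$. At the end of each sweep it writes an output variable *out*, then writes *halt*, and then meets the stop gate.

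The engine receives its input through gates that write constants. For each such gate we include the heads for both constants, and the unwanted ones will be disabled. From now on $N$ and $m$ are the numbers of units and gates of the engine. Both are polynomial in $k$.

### 4.2 The apparatus

A *switch* of a unit $v$ is an arc to $v$ from a unit whose value the algorithm controls. The *field* $f(v)$ is a fixed base field plus the weights of those switches of $v$ that are on. Put

$$R=2304g^2,\quad D=(K+2)Rg,\quad B=288D^2+1,\quad S=4(BD+N),\quad Z=4S.$$

A *dial* is a set of at most $D$ switches of one unit. It has an *offset* switch of nominal weight $-2$, and $R$ *packets* at each *scale* $h=1,\frac12,\dots,2^{-K}$.

- At a *coarse* scale, $h\ge8\sigma$, a packet is one switch of nominal weight $h$.
- At a *fine* scale, $h\le4\sigma$, a packet consists of $g$ switches of nominal weight zero.

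The *apparatus* consists of the engine and two *probe* units $p,p'$.

- Each engine unit $v$ has nominal base field $S\cdot\mathrm{slots}(v)$ and one dial.
- The probe $p'$ has nominal base field $S$.
- The probe $p$ has nominal base field zero, two *banks* of $B$ dials each, and a *pool* of $Z$ switches of nominal weight 1.

The noise level $\sigma$ is a power of two with

$$2^{-K}\le4\sigma\le(10^4\,q\,mND^2)^{-2}.\tag{2}$$

We also take it small enough that $Z\sigma\le10^{-3}$ and that noise changes any field or sum of switch weights by at most $10^{-3}$.

Let $u\in[1-\sigma,1+\sigma]$ be the mean of the actual pool weights. For the rest of this section we condition on the pool and divide all actual weights and fields by $u$. The mean pool weight is then exactly 1, and every dial weight is within $4\sigma$ of its nominal value.

The algorithm can set the switches and then make one of two calls.

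- **Test$(v)$** reports whether $f(p)>f(p')+f(v)$. Here $v$ is an engine unit with at most one dial switch on. It may be omitted, in which case $f(v)=0$.
- **Run** returns the machine's output on a given input. The call is *valid* if the engine's fields satisfy (1), for some $\varepsilon>0$ and some $T<2^K$ that bounds the running time on this input.

### 4.3 Setting a dial

The procedure *set* receives an estimate $\hat w$ of the weights $w$ of a dial, an accuracy $\delta\in[2^{-K},1/D]$, and a target $t\in[-1,1]$. It uses only the scales $h\ge144g^2\delta$.

It first forms a *toggle* $z$ for each packet at these scales. For a coarse packet, $z=1$. For a fine packet at scale $h=2^{-i}$, it takes $z=\mathit{balance}(i,\lfloor\hat w/h\rfloor)$, with the sign chosen so that $z\cdot\hat w\ge0$. If an input to *balance* is out of range, *set* simply returns the empty set.

The procedure starts with the offset switch and all switches of coefficient $-1$ turned on. Applying a toggle reverses the switches in its support and adds $z\cdot\hat w$ to the estimated total. The procedure goes through the toggles from the largest scale to the smallest, and applies each one that keeps the estimated total at most $t$.

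**LEMMA 4.2** *With probability at least $1-(K+1)e^{-R/8}$, a dial is good in the following sense. For all permitted $\delta$ and $t$, and every $\hat w$ with $\|\hat w-w\|_\infty\le\delta$, the switches chosen by set have actual total within $2D\delta$ of $t$.*

*Proof:* Let $\eta=1/(72g)$. Call a fine packet at scale $h=2^{-i}$ *sound* if two conditions hold: each of its weights is more than $\eta h$ away from $h\mathbb Z$, and $|z\cdot w|\ge\eta h$ for $z=\mathit{balance}(i,\lfloor w/h\rfloor)$.

Fix all weights of the packet except $w_j$. This weight is uniform on an interval of length $\ell\ge\sigma\ge h/4$. The interval meets at most $\ell/h+2$ cells of the grid $h\mathbb Z$, and $z$ is constant on each cell. Hence

$$\Pr\bigl[z_j\ne0\text{ and }|z\cdot w|<\eta h\bigr]\le(\ell/h+2)\,\frac{2\eta h}{\ell}\le18\eta.$$

The same bound holds for the event that $w_j$ is within $\eta h$ of the grid. Since $z\ne0$, a packet is sound with probability at least $1-36g\eta=1/2$. Packets are independent. By Hoeffding's inequality, with the stated probability every fine scale has at least $R/4$ sound packets. Assume this.

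We claim that, at each scale in use, every toggle has $0\le z\cdot\hat w\le2gh$, and that these values sum to at least $4gh$.

At a coarse scale each value lies in $[h/2,2h]$, which suffices. At a fine scale, $z\cdot\lfloor\hat w/h\rfloor=0$ gives $z\cdot\hat w\le gh$. Also $\delta\le\eta h/(2g)$, so on a sound packet $\hat w$ and $w$ round to the same vector. There $z\cdot\hat w\ge\eta h-g\delta\ge\eta h/2$. The sum is thus at least $R\eta h/8=4gh$, which proves the claim.

Fine scales are used only if $\delta\le\sigma$. The initial estimated total is therefore within $3D\sigma+4\sigma+\delta\le1$ of $-2$, and the initial remainder lies in $[0,4]$.

Suppose that the remainder lies in $[0,4gh]$ before scale $h$. If some toggle of this scale is skipped, the remainder ends below $2gh$. If none is skipped, it ends at zero. The invariant thus passes to scale $h/2$.

The last scale in use is below $288g^2\delta$, so the final remainder is at most $576g^3\delta\le D\delta$. Replacing $\hat w$ by $w$ changes the total by at most another $D\delta$. □

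The lemma holds for all estimates at once, so $\hat w$ may depend on $w$ in any way.

### 4.4 Measuring

Assume that all dials are good. Say that a bank is *known to accuracy $\delta$* if the algorithm's estimates satisfy $\|\hat w-w\|_\infty\le\delta$ on more than half of its dials. The algorithm need not know which dials these are.

**LEMMA 4.3** *Suppose that one bank is known to accuracy $\delta\in[2^{-K},4\sigma]$. With polynomially many calls to Test and set, one can*

1. *estimate every base field and dial weight of the engine within $6D\delta$, and*
2. *know the other bank to accuracy $\delta/2$.*

*Proof:* Fix a setting for a test in which the pool and the known bank are off. We first show how to measure

$$y=f(p')+f(v)-f(p)$$

within $3D\delta$. The nominal value of $y$ is known, lies in $[0,Z]$, and is within $1/10$ of $y$. Let $\ell$ be the integer nearest to it.

Arrange the pool in a circle. Let $W_1,\dots,W_Z$ be the totals of its $Z$ windows of $\ell$ consecutive switches. Each $y-W_j$ lies in $[-1,1]$, and the mean of the $W_j$ is *exactly* $\ell$.

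Turn on window $j$, and set an accurately estimated dial to the target $t$. The test compares $t$ with $y-W_j$ correctly unless they are within $2D\delta$ of each other. So $K+1$ bisection steps locate $y-W_j$ within $2D\delta+2^{-K}\le3D\delta$. Averaging over $j$ and adding $\ell$ gives $y$ within $3D\delta$. Repeat this with every dial of the bank and take the median, which obeys the same bound.

For part 1, each required quantity is the difference of two such measurements: with and without $v$, or with and without one switch of $v$.

For part 2, let $w$ list the weights of the other bank, padded with zeros to a length $M$ that is a power of two. Let $H$ be the Sylvester–Hadamard matrix of order $M$. For each row of $H$, measure $y$ once with the switches of sign $+1$ on and once with those of sign $-1$ on. The differences give every coordinate of $Hw$ within $6D\delta$.

Multiply this vector of estimates by $H^{\mathsf T}/M$. Since $H/\sqrt M$ is orthogonal, the result $\hat w$ satisfies

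$$\|\hat w-w\|_2\le6D\delta.$$

At most $144D^2<B/2$ dials can therefore contain an error larger than $\delta/2$. □

### 4.5 The complete algorithm

Figure 1 combines these steps.

---

**Algorithm calibrate**

1. Take the nominal weights as the estimates for the first bank.
2. For $\delta=4\sigma,2\sigma,\dots,2^{-K}$, perform the following round. Compute every value of *balance* bit by bit with Run, using the *tuning* saved in the preceding round.
   - (a) Estimate the base fields $\hat\beta_v$ and the dial weights of the engine (Lemma 4.3, part 1).
   - (b) Put $\varepsilon=180ND^2\delta$ and $T=\lfloor1/(8m\varepsilon)\rfloor$. For each engine unit $v$, apply *set* with accuracy $6D\delta$ and target $S\cdot\mathrm{slots}(v)+\varepsilon\lambda_T(v)-\hat\beta_v$. Save the chosen switches as the tuning of this round.
   - (c) Estimate the other bank (Lemma 4.3, part 2), and exchange the roles of the banks.
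3. With the last tuning, call Run to compute the first bit of $\Phi^{2^k}(0)$.

---

Figure 1: Algorithm *calibrate*

**THEOREM 4.1** *Suppose that all dials are good, and that all tests and all valid runs are answered correctly. Then every call of calibrate to Run is valid. The running time of calibrate is bounded by a polynomial in $k$ that does not depend on $\sigma$.*

*Proof:* We use induction on the rounds. At the start of the round with parameter $\delta$, one bank is known to accuracy $\delta$.

In step (b) we have $|\varepsilon\lambda_T(v)|\le1/2$. By (2), the targets lie in $[-1,1]$ and $6D\delta\le1/D$. The resulting field differs from $S\cdot\mathrm{slots}(v)+\varepsilon\lambda_T(v)$ by at most

$$12D^2\delta+6D\delta\le18D^2\delta=\varepsilon/(10N).$$

Moreover $\sum_v|\rho(v)|\le N\le S/4$. So the tuning satisfies (1) with $T=\lfloor1/(1440\,mND^2\delta)\rfloor$.

The first round uses only coarse scales and never calls *balance*. A later round uses only scales $h\ge\delta$, so each of its runs takes at most $q\delta^{-1/2}$ steps. By (2), the preceding tuning supports

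$$\lfloor1/(2880\,mND^2\delta)\rfloor\ge q\,\delta^{-1/2}$$

steps. For $\delta=2^{-2k}$ the right side is $q2^k$, so the call in step 3 is valid as well.

There are at most $K$ rounds. Each makes polynomially many calls and computes with rational numbers of polynomial length. □

## 5. Scheduling and Convergence

### 5.1 The complete network

We add two loop networks, a *timer* and a *master*, and a five-unit *starter*. These parts need only polynomially many (in $k$ and $F$) steps, so their gains can exceed the noise. The units of the apparatus and of the timer are the *workers*.

Let $\bar n=k^{O(1)}$ exceed the number of units by at least four, for every $\sigma$ allowed by (2) and every timer of at most $4^k$ sweeps. Such a bound exists by Theorem 4.1. We let $\sigma$ be the largest power of two that satisfies (2) and $\sigma\le(100\bar n)^{-2}$. Then $1/\sigma$ is polynomial in $k$, and noise changes the goodness of any state by less than $10^{-3}$.

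**The timer** sets *halt* after $2k(F+\bar n^3)$ sweeps. It has no arcs to the apparatus.

**The master** executes *calibrate*, one call per sweep, and finally stores the last answer and stops. It has a variable $x$ for each switch, and the switch is the arc from $[x=1]_1$ to its worker. Each unit of the apparatus also has a *disabling switch*. No other literal of the master has arcs to workers. The variable *mode* says whether the next call is a test or a run.

- For Test$(v)$, the master disables all engine units except $v$.
- For Run, it disables both probes and the unwanted input heads.

We join *every head of the master to every worker*. These arcs have nominal weight zero unless specified below.

A *pattern* prescribes values for some units. We attach a pattern to a unit $a$, with strength $P$, by adding to the goodness the quadratic term

$$-P\,X_a\cdot(\text{number of violated prescriptions}).$$

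Depending on its strength, we call such a term a *push* or a *guard*.

After writing the switches, the master makes the call through two consecutive gates. The first, the *preparation gate*, is padding with control *mode*. Its heads $C_1$ carry a push, and its heads $C_2$ carry a guard, for the following *initial pattern*:

- the timer is in its start snapshot;
- both probes are off;
- the engine is entirely off for a test, and is in its start snapshot for a run.

The second, the *call gate*, writes the variable *answer*. It has a single opening head on each side, without controls. On each side it has four closing heads, one for each value of *mode* and each answer. They carry the following guards.

| Mode | Answer | Guard |
|---|---|---|
| Test | 1 | timer's $[\mathit{halt}=1]_1$ on, $p$ on |
| Test | 0 | timer's $[\mathit{halt}=1]_1$ on, $p$ off, $p'$ on |
| Run | 1 | engine's $[\mathit{halt}=1]_1$ on, $[\mathit{out}=1]_1$ on |
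| Run | 0 | engine's $[\mathit{halt}=1]_1$ on, $[\mathit{out}=1]_1$ off |

The master is *waiting* when the two opening heads of the call gate are on. The base field of a worker is its bias plus its arcs to these two heads. It is therefore the same in every call, as Section 4 requires.

**The starter** consists of the start units $a_1,\dots,a_5$. There is a conflict between $a_i$ and $a_j$ whenever $|i-j|\ge2$. Unit $a_i$ has bias $S_0+i$. Unit $a_2$ carries a push, and $a_3$ carries a guard, for the start snapshot of the master.

It remains to fix the magnitudes. We begin with the base fields and switches of Section 4.2. We then choose each of the following constants in turn, as 100 times the sum of the absolute values of all nominal coefficients introduced before it.

1. The inhibition on the engine's conflicts, on conflicts between $p$ and every other unit of the apparatus, and on the disabling switches.
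2. The step size of the timer, then its slot weight, then its conflict strength.
3. The strength of the master's pushes.
4. The step size of the master, then its slot weight, then the common strength of its conflicts and guards.
5. The strength of the starter's push, then $S_0$, then the common strength of its conflicts and guard.

The timer and the master have the nominal biases of Lemma 3.2, with $\rho=\varepsilon\lambda_T$ for their own step sizes and running times. All coefficients are at most $Fk^{O(1)}$ in absolute value. Scaling them into $[-1,1]$, and scaling $\sigma$ with them, gives the parameters of Theorem 2.1.

### 5.2 Executions of the network

**LEMMA 5.1** *Suppose that the master is in a snapshot and no guard is violated. Consider an admissible move that changes the starter's nominal terms by at most 4. After the move no guard is violated, and the master is in a snapshot zero, one or two positions later. If the move changes a head of the master, it changes no worker.*

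*Proof:* Apart from the master's loop and guards, the goodness varies by less than a tenth of the master's step size. So the master stays legal and no guard is violated.

Suppose that a head changes. The old and the new head on that side are adjacent to each other and to every worker. Hence no worker can belong to a flipped forest containing them.

For a 3-flip, it suffices to see that changing a head takes three flips inside the master. Two heads of one layer disagree about a literal that is present. Two heads that are two layers apart fill different numbers of slots. So exchanging one head alone never gives a legal state.

Next, the two states cannot contain closing heads of the call gate with different answers. The variable *mode* is held in neither state, so changing it would flip a 4-cycle. The guards for different answers in one mode are contradictory, and no worker changes when a head does. The call gate therefore acts as a gate that writes a constant, and Lemmas 3.1 and 3.2 apply. They exclude $\Delta<0$. □

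**LEMMA 5.2** *Consider any sequence of admissible moves from a state in which the starter is $\{a_1,a_2\}$. No state is stable unless the starter is $\{a_4,a_5\}$. Whenever the starter is $\{a_4,a_5\}$, the master is in a snapshot and no guard is violated. Once this snapshot has positive time, the starter never changes again.*

*Proof:* A state in which the starter is not a consecutive pair, or in which its guard is violated, is worse than the initial state. Such states never occur.

With $\{a_1,a_2\}$ on, flipping any unit that violates the push is improving. If there is no such unit, or if $a_3$ is on, moving to the next pair has nominal gain 2. This proves the first claim.

The units $a_1,a_2,a_4,a_5$ contain a 4-cycle. So the starter can pass between $\{a_1,a_2\}$ and $\{a_4,a_5\}$ only through a state containing $a_3$. There the master is in its start snapshot, which has no guarded head. Lemma 5.1 then applies to every move that ends with the starter at $\{a_4,a_5\}$.

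Finally, a return to $a_3$ from a snapshot of positive time would lose almost a full step of the master. □

Thus the master follows its program. We now examine a single call.

A move advances the master by at most two positions. So, to get past the preparation gate, it must visit a state containing the guarded head $C_2$ of that gate. The workers then have the initial pattern, which violates all four guards of the call gate. By Lemma 5.1, the master cannot skip the waiting position, and it begins to wait with the workers in the initial pattern. It leaves only when a guard of the call gate already holds, and it records the corresponding answer.

Call a test *settled* when the apparatus is in the better of the states $\{p\}$ and $\{p',v\}$, with $v$ omitted if there is none. Since $f(p')$ and $f(v)$ are at least $S-3$, this is the best state of the apparatus.

**LEMMA 5.3** *While the master waits, the following hold for every sequence of admissible moves.*

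1. *The timer follows its snapshots and advances by at most two positions per move.*
2. *In a valid run, the same is true of the engine.*
3. *In a test, no unit of the apparatus other than $p,p',v$ is ever on, and a settled test stays settled.*

*Proof:* The terms of the apparatus vary by less than a tenth of the timer's step size. This gives part 1, by Lemmas 3.1 and 3.2.

Consider a move that changes both the timer and the apparatus. If it is a forest with improving components, the change to the apparatus is improving by itself, because no arc joins the two parts. Otherwise it is a 3-flip. Then the timer flips at most two units, so it merely exchanges two literals of rank zero. The apparatus flips one unit and loses less than 1.

So every change to the apparatus is either improving by itself or a single flip that loses less than 1. Neither kind can turn on a disabled unit or create a conflict. From a legal state of the engine in a valid run, or from a settled test, every single flip loses more than 1. Part 3 follows at once, and part 2 follows from Lemmas 3.1 and 3.2. □

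Valid runs are therefore always answered correctly. A test is answered correctly if it settles before the master leaves. This is the only point at which the scheduler matters.

**LEMMA 5.4** *Under the greedy rule, every test settles before the master leaves. Under the random rule, or under cutset search with an $F$-fair scheduler, a test fails to do so with probability at most $4^{-k}$, conditional on the preceding history.*

*Proof:* The master cannot leave during the first $2k(F+\bar n^3)$ steps.

In cutset search, the test settles as soon as a cutset avoids the path $p',p,v$ (or the arc $p',p$). This happens with conditional probability at least $1/2$ in each of $2k$ successive periods of $F$ steps.

Under the random rule, an unsettled test always has an improving 3-flip that settles it. This flip is chosen with probability at least $\bar n^{-3}$ at each step. The failure probability is at most $e^{-2k}$.

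Under the greedy rule, a forward step of the timer beats every available 3-flip that does not advance the timer, and such a step uses all three flips. So the timer runs to its end while the apparatus stays off. The master cannot leave yet, because both probes are off. The timer ends at a position $(j,4)$, where the snapshot is unique. The best remaining move thus takes the apparatus directly to its best state. □

### 5.3 Proof of the main theorem

*Proof of Theorem 2.1:* There are polynomially many dials. By Lemma 4.2, all are good with probability at least $1-2^{-k}$. Assume this.

There are polynomially many tests. By Lemma 5.4, all are answered correctly with probability at least $1-2^{-k}$. In that event, Theorem 4.1 and Lemma 5.3 show by induction on the calls that the master carries out *calibrate* correctly.

No state is stable before the master stops. Lemma 5.2 covers the starter. After that, the master's forward step is improving unless a guard blocks it. There are two ways in which this can happen.

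- At the preparation gate, the push is on, and flipping any worker that violates it is improving.
- At the waiting position, the timer or the running engine has a forward step, or the test is unsettled. Otherwise one of the four guards would hold.

The last run lasts at least $2^k$ sweeps of the engine, and hence at least $2^k$ moves. The master then stores its answer and stops at a position $(j,4)$. By Lemma 5.1 it never changes again. We take the side-1 literal for the value 1 of the stored answer as the output unit. This proves part 1.

For part 2, take the state of a greedy execution at the moment when the master begins to wait for the last run. The analysis of that run used no assumption on the scheduler. □

## 6. Extensions to Max-Cut and to Prediction

The proof uses randomness only to rule out ties and to make the dials good. For the biases, it needs only that the total noise is below $10^{-3}$. This remains true if each bias is perturbed by up to $n\sigma$, even in a way that is correlated with the arcs. We can therefore transfer the result to cuts.

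**THEOREM 6.1** *There are constants $\alpha,\beta>0$ and, for infinitely many $n$, graphs on $n$ vertices with nominal edge weights in $[-1,1]$ and a noise level $\sigma\ge n^{-\beta}$, with the following properties. Let each edge weight receive independent noise uniform in $[-\sigma,\sigma]$.*

1. *From a uniformly random cut, 3-FLIP with the greedy pivot rule makes at least $2^{n^\alpha}$ moves with probability at least $2^{-9}$. The same holds for the uniformly random pivot rule.*
2. *With probability $1-o(1)$ there is a cut from which every pivot rule makes at least $2^{n^\alpha}$ moves.*

*Proof:* Take $F=1$ and any $\Phi$. Add three isolated *anchor* units, each with a bias 100 times the total absolute weight of the network. Then add a vertex $0$ adjacent to all units, and let $X_i=1$ mean that $i$ is separated from $0$. With edge weights

$$c_{i,j}=-\tfrac12w_{i,j},\qquad c_{0,i}=\theta_i+\tfrac12\sum_jw_{i,j},$$

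the weight of the cut is $G(X)$. Noise of size $\sigma/2$ on these edges gives independent uniform noise of size $\sigma$ on the arcs, and noise at most $n\sigma$ on each bias. Ties still have probability zero.

Suppose that the anchors are on. No improving move turns one of them off. Moving vertex $0$ together with at most two other vertices would do so. Hence the improving moves of 3-FLIP are exactly the improving 3-flips of the original network.

A random cut gives the anchors and the start units their required values with probability $2^{-8}$. Now apply the proof of Theorem 2.1 and rescale the edge weights. □

**THEOREM 6.2** *Consider networks with inverse-polynomial noise and an initial state fixed before the noise is drawn. Predicting the final value of a given unit with success probability $2/3$ is PSPACE-hard under randomized polynomial-time reductions. This holds for cutset search with either scheduler of Section 2, and for the greedy and random rules.*

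*Proof:* Computing the first bit of $\Phi^{2^k}(0)$ is PSPACE-hard. Indeed, let $\Phi$ be the transition function of a polynomial-space machine with its input built in, padded with unused bits. Construct the network of Theorem 2.1 with $F=k^{3c}$, and supply the digits of the noise as the predictor reads them. The final value of the output unit is the desired bit, except with probability at most $2^{1-k}$. □

## 7. Conclusions

We have established three results for networks with inverse-polynomial noise on all coefficients.

1. Search with changing cutsets can need $2^{n^{\Omega(1)}}$ moves under every scheduler with a given polynomial fairness bound, from a constant fraction of all initial states. Single flips converge in quasi-polynomial time on the same networks.
2. The same lower bound holds for 3-FLIP under the greedy and the uniformly random pivot rule. It holds for every pivot rule if the initial cut may depend on the noise.
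3. These procedures can simulate any polynomial-space computation despite the noise.

The results have limits. The exponent is small and the degrees are unbounded. The noise is inverse-polynomial, whereas the example of Michel and Scott tolerates weights drawn from any common interval. Our bounds concern the length and outcome of improving sequences, and do not say that a local minimum is hard to find by other means. The construction also uses overlapping trees, so it leaves open the smoothed behavior of *activate-with-cutset* with a single fixed cutset.

## A. Appendix

*Proof of Lemma 3.1:* We examine the positions, the controls and the held variables in turn.

1. **Positions.** Let $r_1,r_2$ be the heads of $s$ on the two sides, and let $r_1',r_2'$ be those of $s'$. If one head is unchanged, the positions differ by at most one. Otherwise $r_1r_1'$ and $r_2r_2'$ are conflicts among the flipped units. Since there is no 4-cycle, one of the pairs $r_1r_2'$ and $r_2r_1'$ is not a conflict, and so lies in consecutive layers. Hence $|\Delta|\le2$. The four heads lie within four consecutive layers, and so belong to at most two consecutive gates.

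2. **Variables held in neither state.** Such a variable has two equal literals in each state. Changing its value would flip all four of its literals, which contain a 4-cycle. So its value is unchanged. Its value in the run is also the same at both times, because a write holds its target for three consecutive positions.

3. **Heads.** By the requirement on controls in Section 3.1, the controls of the gates involved are held in neither state. So they are correct in $s'$, and the heads of $s'$ have the labels prescribed by the run. In particular, $s'$ cannot lie beyond the end of the run.

4. **A target $x_j$ held in $s$ or $s'$.** The position of $s'$ lies between $(j-1,3)$ and $(j+1,1)$.
   - At $(j,3)$, $(j,4)$ and $(j+1,1)$, a closing head of gate $j$ forces the correct new value.
   - At $(j,2)$, no literal of $x_j$ is present.
   - At $(j-1,3)$, $(j-1,4)$ and $(j,1)$, a closing head of gate $j-1$ is on. If that gate has an assertion, it forces the correct old value. If not, $x_j$ is not a counter variable, and its literals have rank zero.

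Thus $s'$ differs from a snapshot at time $\tau+\Delta$ at most in literals of rank zero, which gives $\lambda_T(s')-\lambda_T(s)=\Delta$.

If $\Delta\ge0$, the positions $(j-1,3)$ and $(j-1,4)$ cannot occur in point 4. The only possible discrepancy is then the one permitted at $(j,1)$, so $s'$ is a snapshot.

If $\Delta\ne0$, the head on some side moves by two layers. It changes between opening and closing, so a literal must flip along with the two heads. □

## References

Blum, A., Kalai, A., & Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM, 50*(4).

Chen, X., Guo, C., Vlatakis-Gkaragkounis, E. V., Yannakakis, M., & Zhang, X. (2020). Smoothed complexity of local Max-Cut and binary Max-CSP. In *Proceedings of STOC*. arXiv:1911.10381.

Dinur, I., & Nissim, K. (2003). Revealing information while preserving privacy. In *Proceedings of PODS*.

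Dwork, C., & Yekhanin, S. (2008). New efficient attacks on statistical disclosure control mechanisms. In *Proceedings of CRYPTO*.

Etscheid, M., & Röglin, H. (2017). Smoothed analysis of local search for the maximum-cut problem. *ACM Transactions on Algorithms, 13*(2).

Hamze, F., & de Freitas, N. (2004). From fields to trees. In *Proceedings of UAI*.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences, 79*, 2554–2558.

Karmarkar, N., & Karp, R. M. (1982). The differencing method of set partitioning. Tech. rep., University of California, Berkeley.

Kask, K., & Dechter, R. (1996). A graph-based method for improving GSAT. In *Proceedings of AAAI*.

Komusiewicz, C., & Morawietz, N. (2022). Finding 3-swap-optimal independent sets and dominating sets is hard. In *Proceedings of MFCS*.

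Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures and Algorithms, 12*(1).

Michel, L., & Scott, A. (2024). Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.

Orponen, P. (1996). The computational power of discrete Hopfield nets with hidden units. *Neural Computation, 8*(2).

Pinkas, G., & Dechter, R. (1995). Improving connectionist energy minimization. *Journal of Artificial Intelligence Research, 3*, 223–248.

Schäffer, A. A., & Yannakakis, M. (1991). Simple local search problems that are hard to solve. *SIAM Journal on Computing, 20*(1).

Selby, A. (2014). Efficient subgraph-based sampling of Ising-type models with frustration. arXiv:1409.3934.

Spielman, D. A., & Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM, 51*(3).

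van de Plassche, R. J. (1976). Dynamic element matching for high-accuracy monolithic D/A converters. *IEEE Journal of Solid-State Circuits, 11*(6).
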